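# Exact Model Provenance Sets from an Optimal Number of Model Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

A provenance audit looks for the sources of a target model among $M$ candidates, and its cost is dominated by calls to the models. The Model Provenance Set (MPS) of Qiu et al. calls every candidate on every prompt. It recovers the source set asymptotically, for a fixed pool whose unrelated members are exchangeable. We prove finite-sample coverage and exact recovery for every pool, without exchangeability and with only two moments, and we determine the cost. Let $w_1\ge\dots\ge w_{M-1}$ be the weights of a minimum spanning tree of the pool, where a pair is weighted by a bound on the variance of its score difference. For every hierarchical system of bounds, the minimax number of calls at gap $\Delta$ and error $\alpha$ is $\Delta^{-2}\sum_j w_j\log(j/\alpha)$, up to absolute constants. Every method that reads a full score matrix needs order $\Delta^{-2}M\max_j w_j\log(j/\alpha)$ calls, which can be larger by a factor of order $M$. For the variance bounds of an arbitrary covariance matrix, our procedure is optimal at every source set up to a factor $O(\log^2(K+2))$, where $K$ is the unknown number of sources.

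## 1 Introduction

A language model may descend from several earlier models through fine-tuning and merging. Provenance methods detect descent by comparing the outputs of a target with those of candidate ancestors (Nikolic et al., 2025). Qiu et al. (2026) asked for the whole set of sources and proposed MPS, which repeatedly applies a permutation test and removes the closest candidate. Their Theorems 3.2 and 3.3 concern the limit of many prompts. They show that coverage tends to one and that the limiting probability of exact recovery is at least $1-\alpha$.

However, these guarantees treat the pool as fixed and give no sample size. Exact recovery also requires the unrelated candidates to be exchangeable, which fails when some of them come from one family. Finally, MPS spends equal effort on all candidates. Adaptive sampling is known to help in sparse recovery with a known baseline (Malloy & Nowak, 2014; Castro, 2014) and in finding a unique best arm among correlated ones (Saad et al., 2023). Neither theory covers provenance, where the baseline is unknown and most candidates are tied.

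We introduce *Tree-MPS*, which compares two candidates at a time in order of increasing variance. Each comparison either merges two clusters or excludes one. Two candidates that behave alike are cheap to compare, so family structure lowers the cost of the audit.

Our contributions are the following.

1. We prove non-asymptotic coverage and exactness for any pool size, any number of sources and any dependence between candidates. The unrelated candidates may have unequal means (Theorems 3.2 and 3.3).
2. We prove lower bounds for all adaptive procedures. They match up to absolute constants for every hierarchical variance profile, at all levels $\alpha\le1/10$. For general covariances they match up to a factor that depends only on $K$ (Theorem 3.4).
3. We recover the two limits proved for MPS under weaker hypotheses. With the same $NM$ calls that MPS makes on $N$ prompts, a gap of order $\sqrt{\log((K+1)/\alpha)/N}$ suffices however large the pool is (Corollary 4.1). This is impossible for MPS.

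## 2 Problem Formulation

We first define the source set (Section 2.1) and the quantities that measure its difficulty (Section 2.2), and then state the inference problem (Section 2.3). Earlier work is reviewed in Appendix A.

### 2.1 Definition of provenance set

Let $g$ be the target and $\mathcal M=\{1,\dots,M\}$, $M\ge2$, the candidates. Write $L_{i,t}$ for the distance between candidate $i$ and $g$ on prompt $t$. The rows $(L_{1,t},\dots,L_{M,t})$ are i.i.d. with law $P$ and means $\mu_i$. The source set is $\mathcal M^*$, its size is $K$, and the unrelated candidates form $\mathcal U=\mathcal M\setminus\mathcal M^*$. Fix a resolution $\Delta>0$ and a level $\alpha\in(0,1/10]$.

**Assumption 2.1 (Separability).** *The set $\mathcal U$ is nonempty, $|\mu_u-\mu_{u'}|\le\Delta/2$ for all $u,u'\in\mathcal U$, and*
$$\gamma:=\min_{u\in\mathcal U}\mu_u-\max_{s\in\mathcal M^*}\mu_s\ge\Delta,$$
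*with $\gamma=\infty$ when there is no source.*

Thus $P$ determines $\mathcal M^*=\{i:\mu_i\le\max_l\mu_l-\Delta\}$. The means of the sources are otherwise unrestricted.

### 2.2 Variance profiles

A *profile* is a symmetric array $v=(v_{ii'})_{i\ne i'}$ with entries at least $\Delta^2$. The floor reflects the fact that every comparison needs at least one prompt.

**Assumption 2.2 (Variance bounds).** *$\operatorname{Var}(L_{i,t}-L_{i',t})\le v_{ii'}$ for all $i\ne i'$.*

Let $\mathcal P(v,\Delta)$ be the class of laws satisfying both assumptions. We take $v$ as given and explain in Section 4 how to learn it. Two kinds of profile will be used.

- A profile is *Euclidean* if $v_{ii'}=\|y_i-y_{i'}\|^2$ for some vectors $y_i$. For any covariance matrix, $\operatorname{Var}(L_{i,t}-L_{i',t})+\Delta^2$ is Euclidean.
- A profile is *hierarchical* if $v_{ii'}\le\max(v_{il},v_{li'})$ for distinct $i,i',l$. This describes nested families of any sizes and depth. Constant profiles are hierarchical.

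For $V\subseteq\mathcal M$, let $w_1(V)\ge\dots\ge w_{|V|-1}(V)$ be the edge weights of a minimum spanning tree of $V$ under $v$, and let $W(V)$ be their sum. Let $G_r(V)$ be the graph on $V$ joining the pairs with $v_{ii'}<r$. By Kruskal's (1956) algorithm,
$$\#\{\text{components of }G_r(V)\}=1+\#\{j:w_j(V)\ge r\}.\tag{1}$$

**Definition 2.1 (Tree complexities).** *With $w_j=w_j(\mathcal M)$, put*
$$W(v)=\sum_{j=1}^{M-1}w_j,\qquad H_\alpha(v)=\sum_{j=1}^{M-1}w_j\log\frac j\alpha,\qquad W^*=\max_{\mathcal U\subseteq V\subseteq\mathcal M}W(V).$$

### 2.3 Provenance set inference problem

A *call* reveals one entry $L_{i,t}$. A procedure chooses its calls sequentially and returns a set $\hat{\mathcal M}$. It may randomize and may revisit old prompts.

A procedure is *$\alpha$-exact* if it returns a wrong set with probability at most $\alpha$ under every $P\in\mathcal P(v,\Delta)$. It *succeeds within $B$ calls* at $P$ if, with probability at least $1-\alpha$, it returns $\mathcal M^*$ after at most $B$ calls. The minimax cost is
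$$B^*(v)=\min\{B:\text{some procedure succeeds within }B\text{ calls at every }P\in\mathcal P(v,\Delta)\}.$$
A *full-matrix* procedure, such as MPS, reads all entries of a fixed number $N$ of rows and so makes $NM$ calls.

## 3 Methodology

We define a paired statistic (Section 3.1), turn it into a sequential test (Section 3.2), and use the test to build the provenance set (Section 3.3). Section 3.4 gives the lower bounds. All proofs are in Appendix B.

### 3.1 Paired votes

To obtain one *vote* on a pair $(i,i')$, call both candidates on $\lceil192v_{ii'}/\Delta^2\rceil$ fresh prompts. Let $\bar D$ be the average of $L_{i,t}-L_{i',t}$. The vote names $i$ if $\bar D<-3\Delta/4$, names $i'$ if $\bar D>3\Delta/4$, and is a *tie* otherwise. A vote costs at most $386v_{ii'}/\Delta^2$ calls. Charging for the calls to $g$ as well would multiply this by $3/2$.

### 3.2 Provenance testing using votes

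The test has integer parameters $a\ge2$ and $b\ge1$, and collects at most $a$ votes. Let $X_m$ be the number of ties minus the number of other votes among the first $m$. If $X_m$ reaches $b$, the test stops and returns a tie. Otherwise it names a candidate if that candidate received more than $a/2$ of the $a$ votes, and returns a tie if neither did.

**Theorem 3.1 (Validity of the test).** *Let $P\in\mathcal P(v,\Delta)$ and $\rho=\Delta^2/\gamma^2$.*

*(a) On two unrelated candidates, the test names one of them with probability at most $e^{-a/2}$.*

*(b) On a source and an unrelated candidate, it fails to name the source with probability at most $\rho(e^{-a/2}+e^{-2b})$.*

*(c) For an unending sequence of votes on two unrelated candidates, $\tau(b)=\min\{m:X_m=b\}$ satisfies $\mathbb E(9/5)^{\tau(b)}\le3^b$.*

The cap $a$ protects unrelated candidates, but by (c) they typically use only $O(b)$ votes, however large $a$ is.

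### 3.3 Model provenance set construction

**Algorithm 1 (Tree-MPS).** Fix an ordering of the pairs by nondecreasing $v_{ii'}$. Begin with $M$ active singleton clusters, $\hat{\mathcal M}=\emptyset$ and a counter $k=1$. For $j=M-1,M-2,\dots,1$:

1. Select the first pair whose members lie in two different active clusters.
2. Test it with $a_j=\lceil4\log(j/\alpha)\rceil$ and $b_k=\lceil\log(k/\alpha)\rceil$.
3. After a tie, merge the two clusters. If a candidate is named, deactivate its whole cluster, add that cluster to $\hat{\mathcal M}$, and increase $k$ by one.

Return $\hat{\mathcal M}$.

There are $j+1$ active clusters before step $j$, and one at the end. The cap is indexed by the number of tests still to come, while the merging threshold is indexed by the exclusions already made. The second choice lets the algorithm adapt to $K$ in a single pass.

Call a test *mixed* if it compares a source with an unrelated candidate. Let $E_1$ be the event that every mixed test names its source. Let $E_2$ be the event that every test of two unrelated candidates returns a tie.

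**Proposition 3.1 (Correct exclusion and merging).** *For $P\in\mathcal P(v,\Delta)$, we have $\Pr(E_1^c)\le\pi^2\rho\alpha^2/3$ and $\Pr(E_2^c)\le\pi^2\alpha^2/6$. On $E_1$ we have $\mathcal M^*\subseteq\hat{\mathcal M}$, and on $E_1\cap E_2$ we have $\hat{\mathcal M}=\mathcal M^*$.*

**Theorem 3.2 (Coverage guarantee).** *For every profile and every $P\in\mathcal P(v,\Delta)$,*
$$\Pr(\mathcal M^*\subseteq\hat{\mathcal M})\ge1-\alpha\Delta^2/\gamma^2.$$

**Theorem 3.3 (Exactness and cost).** *Let $P\in\mathcal P(v,\Delta)$, let $Q$ be the number of calls made by Algorithm 1, and put $C=2400$ and $\ell=\log((K+1)/\alpha)$. There is an event of probability at least $1-\alpha$ on which $\hat{\mathcal M}=\mathcal M^*$ and the following bounds hold.*

*(a) For every profile $v$,*
$$Q\le C\,\big(2+\log(K+1)\big)\,W^*\ell/\Delta^2.$$

*(b) If $v'\ge v$ entrywise and $v'$ is hierarchical, in particular if $v'=v$ is hierarchical, then*
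$$Q\le C\min\{H_\alpha(v'),\ W(v')\,\ell\}/\Delta^2.$$

### 3.4 Optimality

**Theorem 3.4 (Lower bounds).** *The following statements hold, and remain true if $\mathcal P(v,\Delta)$ is restricted to Gaussian laws.*

*(a) For every profile, $B^*(v)\ge H_\alpha(v)/(56\Delta^2)$.*

*(b) Let $v$ be Euclidean and $S\subsetneq\mathcal M$. There is a law $P\in\mathcal P(v,\Delta)$ with source set $S$ such that any $\alpha$-exact procedure that succeeds within $B$ calls at $P$ has $B\ge W^*\log(1/\alpha)/(8\Delta^2)$.*

*(c) Let $v\equiv\bar v$ be constant and $1\le K_0\le M/2$. A procedure that succeeds within $B$ calls at every $P\in\mathcal P(v,\Delta)$ with $K\le K_0$ has $B\ge M\bar v\log(K_0/\alpha)/(4\Delta^2)$.*

*(d) For every profile, an $\alpha$-exact full-matrix procedure has $N\ge\max_jw_j\log(j/\alpha)/(8\Delta^2)$.*

Combining the last two theorems gives the main result.

**Corollary 3.1 (Minimax cost of exact provenance).** *For every hierarchical profile and every $\alpha\le1/10$,*
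$$\frac1{56\Delta^2}\sum_{j=1}^{M-1}w_j\log\frac j\alpha\ \le\ B^*(v)\ \le\ \frac{2400}{\Delta^2}\sum_{j=1}^{M-1}w_j\log\frac j\alpha.$$
*For every Euclidean profile and every source set, the worst-case cost of Tree-MPS over laws with that source set is within a factor $O(\log^2(K+2))$ of that of any $\alpha$-exact procedure.*

**Remark 3.1 (Minimum detectable gap).** Consider a hierarchical profile and resolutions with $\Delta^2\le\min v_{ii'}$. The smallest resolution attainable with $B$ calls has order $\sqrt{H_\alpha(v)/B}$. For full-matrix procedures, the sum defining $H_\alpha(v)$ must be replaced by at least $M$ times its largest term.

## 4 Discussion

**Comparison with MPS at a fixed budget.** The resolution can be computed from the budget, so the gap need not be known.

**Corollary 4.1.** *Suppose that $\mathcal U$ is nonempty with equal means, all pairwise differences have variance at most $\bar v$, and $K\le K_0$. Given $B\ge CM\log((K_0+1)/\alpha)$, run Algorithm 1 with $v\equiv\bar v$ and*
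$$\Delta^2=C\bar vM\log((K_0+1)/\alpha)/B.$$
*Return $\mathcal M$ if $B$ calls do not suffice. If $\gamma\ge\Delta$, then*
$$\Pr(\mathcal M^*\subseteq\hat{\mathcal M})\ge1-\alpha\Delta^2/\gamma^2,\qquad\Pr(\hat{\mathcal M}=\mathcal M^*)\ge1-\alpha.$$

This follows from Theorems 3.2 and 3.3(b), since $W(v)\le M\bar v$ and returning $\mathcal M$ preserves coverage.

With $B=NM$, the gap condition reads $N\gamma^2\ge C\bar v\log((K_0+1)/\alpha)$. It does not involve $M$, and Theorem 3.4(c) shows that its order is optimal for $1\le K_0\le M/2$. By the proof of Theorem 3.4(d), a full-matrix procedure needs $N\gamma^2\gtrsim\bar v\log(M/\alpha)$ even when there is at most one source.

The corollary also contains the two limits of Qiu et al. In their regime $M$ is fixed, the unrelated means are equal, the $(2+\delta)$-th moments are bounded and the studentizing variances stay away from zero. Their separability assumption, applied to one source at a time, then gives $\sqrt N\gamma\to\infty$.

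Use half of their $N$ prompts to set $\bar v$ to one plus the largest sample variance of a pairwise difference. With probability tending to one, this bound is valid and stays below a constant. Apply the corollary to the other half with $K_0=M-1$ and $B=2\lfloor N/2\rfloor$. Then $\Delta/\gamma\to0$, so coverage tends to one and $\liminf\Pr(\hat{\mathcal M}=\mathcal M^*)\ge1-\alpha$. Exchangeability is not used.

**Same-family candidates.** Suppose there are $F\ge2$ families, with $v=\varepsilon\le1$ inside a family and $v=1$ across families. Tree-MPS makes
$$O\big(\Delta^{-2}[F\log(F/\alpha)+M\varepsilon\log(M/\alpha)]\big)$$
calls, while a full-matrix procedure needs $\Omega(\Delta^{-2}M\log(F/\alpha))$. For $F=2$ and $\varepsilon\le1/(M\log M)$, the ratio has order $M$.

More generally, suppose that $v$ adds along the paths of a lineage tree, and that each path has at most $D$ edges. Let $v'_{ii'}$ be $D$ times the heaviest edge on the path from $i$ to $i'$. Then $v'$ is hierarchical and $v\le v'\le Dv$. Hence Tree-MPS is minimax optimal up to a factor $O(D)$.

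**Unknown profiles.** A short pilot can supply the variance bounds. Write $\sigma_{ii'}^2=\operatorname{Var}(L_{i,t}-L_{i',t})$.

**Proposition 4.1 (Learning the profile).** *Let $\kappa\ge1$ and $\eta\ge\Delta^2$ be known. Suppose that each $L_{i,t}-L_{i',t}$ has fourth central moment at most $\kappa(\sigma_{ii'}^2+\eta)^2$. Then $O(\kappa M\log(M/\alpha))$ calls yield a profile $\hat v$ such that, with probability at least $1-\alpha^2$,*
$$\sigma_{ii'}^2+\eta\le\hat v_{ii'}\le3(\sigma_{ii'}^2+\eta)\quad\text{for all }i\ne i'.$$

After the pilot, run Algorithm 1 with $\hat v$ at level $\alpha/2$. Let $v$ be any hierarchical profile with $P\in\mathcal P(v,\Delta)$.

- With $\eta=\Delta^2$ we have $\hat v\le6v$. Since $H_\alpha(v)/\Delta^2\gtrsim M\log(M/\alpha)$, Theorem 3.3(b) gives success within $O(\kappa H_\alpha(v)/\Delta^2)$ calls in total. Gaussian laws satisfy the moment condition with $\kappa=3$. So for any fixed $\kappa\ge3$, one procedure is optimal for all hierarchical profiles at once.
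- For distances in $[0,1]$ and $\Delta\le1$, the fourth central moment is at most $4\sigma^2\le(\sigma^2+\Delta)^2/\Delta$. Take $\eta=\Delta$, $\kappa=1/\Delta$ and $v'=3(v+\Delta)$. The total is $O(H_\alpha(v)/\Delta^2+M\log(M/\alpha)/\Delta)$, with no prior information about variances.

## 5 Conclusion

Exact provenance sets can be obtained in finite samples without exchangeability. For hierarchical profiles, their minimax cost is determined up to constants by the ranked edge weights of a minimum spanning tree. A single pass of testing, merging and exclusion attains this cost.

**Limitations and further work.** For general Euclidean profiles a factor $O(\log^2(K+2))$ remains between our bounds. Separability is still required, so a sibling of the target that is as close to it as a source falls outside the theory. Tree-MPS can use more distinct prompts than MPS, which matters if calls to the target are much more expensive than calls to candidates. The constants are not optimized, and we report no experiments.

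## A Related Work

**Model provenance and confidence sets.** The set-valued problem and the test-and-exclusion scheme are due to Qiu et al. (2026), who build on Hansen et al. (2011). Nikolic et al. (2025) test for one parent and propose ways to save queries, which are not intended to preserve their testing guarantees. Kim & Ramdas (2025) obtain locally minimax confidence sets for the best model from fully observed rows.

**Adaptive sampling.** For independent coordinates and a known baseline, adaptivity replaces $\log M$ by $\log K$ (Malloy & Nowak, 2014; Castro, 2014). Corollary 4.1 and Theorem 3.4(c) are the counterparts of that phenomenon here.

Paired sampling is classical in simulation (Kim & Nelson, 2001). The closest work with our observation model is Saad et al. (2023). They seek a unique best arm with bounded or Gaussian rewards, and charge each other arm for its cheapest comparison with a strictly better one. Their lower bounds are sharp up to logarithms for particular covariance structures. Our problem requires certifying ties, and this is what produces a spanning tree.

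The logarithmic weights in $H_\alpha$ resemble the gap entropy conjectured by Chen & Li (2016) and established by Aronow et al. (2026) and Yao et al. (2026). Those results concern independent arms and an entropy of mean gaps. The latter paper also obtains its entropy term from disjoint events.

**Borrowed tools.** Block voting is the median-of-means device (Nemirovsky & Yudin, 1983), and the stopping rule is in the style of Wald (1947). Levels indexed by the number of remaining tests go back to Holm (1979). The order of comparisons is Kruskal's. The nested components in Appendix B.4 are a dyadic version of the cut packings of Goemans & Williamson (1995). The change of measure follows Arias-Castro et al. (2013) and Kaufmann et al. (2016).

## B Proofs

### B.1 Proof of Theorem 3.1

We have $\operatorname{Var}(\bar D)\le\Delta^2/192$. For two unrelated candidates, a vote other than a tie requires $|\bar D-\mathbb E\bar D|\ge\Delta/4$. By Chebyshev's inequality it has probability $q\le1/12$. For a mixed pair, a vote that fails to name the source requires a deviation of at least $\gamma-3\Delta/4\ge\gamma/4$. It has probability $q\le\rho/12$. Call such votes wrong.

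A union bound over subsets of size $\lceil a/2\rceil$ gives
$$\Pr(\text{at least half of }a\text{ votes are wrong})\le(4q)^{a/2}.\tag{2}$$
This proves (a), because $4q\le1/3<1/e$.

A mixed test can fail in only two ways. Either the event in (2) occurs, with probability at most $(\rho/3)^{a/2}\le\rho e^{-a/2}$, or the walk $X_m$ reaches $b$. The walk steps up with probability at most $q$. By the gambler's ruin formula it ever reaches $b$ with probability at most $(q/(1-q))^b\le(\rho/11)^b\le\rho e^{-2b}$. This proves (b).

For (c), note that $\mathbb E3^{-X_1}=(1-q)/3+3q\le5/9$. Hence $3^{-X_m}(9/5)^m$ is a nonnegative supermartingale starting at one. The time $\tau(b)$ is almost surely finite because the drift is positive. Optional stopping gives $3^{-b}\,\mathbb E(9/5)^{\tau(b)}\le1$. ∎

### B.2 Proofs of Proposition 3.1 and Theorem 3.2

Each test uses fresh prompts, so Theorem 3.1 applies conditionally on the past. Our parameters satisfy $e^{-a_j/2}\le\alpha^2/j^2$ and $e^{-2b_k}\le\alpha^2/k^2$. Summing part (a) over $j$ bounds $\Pr(E_2^c)$.

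Let $I_j$ indicate that step $j$ is mixed and that all earlier mixed tests named their sources. Let $k_j$ be the counter at step $j$. Both are determined before that test starts. Decomposing according to the first failed mixed test gives
$$\Pr(E_1^c)\le\rho\alpha^2\,\mathbb E\sum_jI_j\big(j^{-2}+k_j^{-2}\big).$$
If two steps both have indicator one, the earlier of them named its source and increased the counter. So the values $k_j$ with $I_j=1$ are distinct positive integers. The sum is therefore at most $\pi^2/3$.

On $E_1$ no mixed test causes a merge. By induction, each cluster consists only of sources or only of unrelated candidates. An unrelated cluster can be excluded only in a test against another unrelated cluster, which remains active. Thus some unrelated cluster is always active, and the single final cluster is unrelated. This gives $\mathcal M^*\subseteq\hat{\mathcal M}$. On $E_1\cap E_2$ no unrelated cluster is excluded, so $\hat{\mathcal M}=\mathcal M^*$.

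Theorem 3.2 follows because $\pi^2\alpha/3\le1$. ∎

### B.3 Proof of Theorem 3.3

Let $E=E_1\cap E_2$. Then $\Pr(E^c)\le\pi^2\alpha^2/2\le\alpha/2$. Let $\omega_j$ be the profile entry of the pair tested at step $j$, and put $\Omega=\sum_j\omega_j$. The set of eligible pairs shrinks over time, so $\omega_1\ge\omega_2\ge\cdots$ and $j\omega_j\le\Omega$. If step $j$ uses $T_j$ votes, then
$$Q\le386\,\Delta^{-2}\sum_j\omega_jT_j,\qquad T_j\le a_j\le4.5\log(j/\alpha).\tag{3}$$

*Step 1: tests of two unrelated candidates.* Let $\mathcal T$ be the minimum spanning tree of $\mathcal U$ that Kruskal's algorithm builds from our fixed ordering. It is not random. On $E$, all of $\mathcal U$ stays active, and its partition changes only through tests within $\mathcal U$. Each such test selects the first pair of $\mathcal U$ that joins two clusters, and merges them. So these tests are exactly the edges of $\mathcal T$.

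If $|\mathcal U|=1$ there are no such tests, so suppose $|\mathcal U|\ge2$. No pair is tested twice. We may therefore realize the algorithm by giving each pair $e$ its own infinite sequence of votes in advance. On $E$ the counter is at most $K+1$, so the test of $e\in\mathcal T$ uses at most $\tau_e=\tau_e(\lceil\ell\rceil)$ votes.

Put $\bar\tau=\sum_{e\in\mathcal T}v_e\tau_e/W(\mathcal U)$. Convexity and Theorem 3.1(c) give $\mathbb E(9/5)^{\bar\tau}\le3^{\lceil\ell\rceil}$. By Markov's inequality, with probability at least $1-\alpha/2$,
$$\bar\tau\le\frac{\lceil\ell\rceil\log3+\log(2/\alpha)}{\log(9/5)}\le5\ell.$$
Here we used $\ell\ge\log10$, which gives $\lceil\ell\rceil\le1.44\ell$ and $\log(2/\alpha)\le1.31\ell$. Intersect this event with $E$. The intersection has probability at least $1-\alpha$, and we work on it from now on.

*Step 2: tests involving a source.* The remaining steps form a set $J$ of size $(M-1)-(|\mathcal U|-1)=K$. Since $\log x\le x/e$,
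$$\sum_{j\in J}\omega_j\log\frac j\alpha\le\sum_{j\in J}\omega_j\Big(\ell+\frac j{e(K+1)}\Big)\le\ell\sum_{j\in J}\omega_j+\frac\Omega e.$$
Also $\Omega=W(\mathcal U)+\sum_{j\in J}\omega_j$ and $4.5/e\le\ell$. Together with (3) and Step 1, this yields
$$Q\le386\cdot6\,\Omega\ell/\Delta^2\le C\,\Omega\ell/\Delta^2.\tag{4}$$

*Step 3: general profiles.* Before step $j$, the active candidates form a set $V\supseteq\mathcal U$ divided into $j+1$ clusters. Every pair across clusters has weight at least $\omega_j$, and every spanning tree of $V$ contains at least $j$ such pairs. Hence $j\omega_j\le W(V)\le W^*$. It follows that
$$\Omega\le W^*\Big(1+\sum_{j\in J}\frac1j\Big)\le W^*\big(2+\log(K+1)\big).$$
With (4), this proves (a).

*Step 4: hierarchical profiles.* Before step $j$, pick one candidate from each active cluster. These $j+1$ candidates have pairwise $v'$-weights at least $\omega_j$. Since $v'$ is hierarchical, each component of the graph $\{v'<\omega_j\}$ is a clique. The chosen candidates therefore lie in distinct components. By (1), the $j$-th largest spanning-tree weight of $v'$ is at least $\omega_j$. Substituting this into (3) and (4) gives the two bounds in (b). ∎

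### B.4 Proof of Theorem 3.4

Given vectors $p_i\in\mathbb R^d$ and offsets $m_i$, consider the laws
$$L_{i,t}=m_i+\langle p_i,Z_t\rangle,\qquad Z_t\sim N(\theta,I_d)\ \text{independently}.\tag{5}$$
Their pairwise variances are $\|p_i-p_{i'}\|^2$, whatever $\theta$ is. Halt a given procedure after $B$ calls, and let $\mathbb P_\theta$ be the law of its transcript, including its random seed. Write $e_c$ for the coordinate vectors.

**Lemma B.1.** *For each $\theta$ there are numbers $N_c(\theta)\ge0$ with $\sum_cN_c(\theta)\le B$ such that $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta+se_c})=s^2N_c(\theta)/2$ for all $s$ and $c$.*

*Proof.* At any time, let $\Pi_t$ be the projection onto the orthogonal complement of the vectors $p_i$ already called on prompt $t$. We claim that, given the transcript, the vectors $\Pi_tZ_t$ are independent with laws $N(\Pi_t\theta,\Pi_t)$. This holds initially.

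Suppose the $n$-th call is $(i,t)$. If $\Pi_tp_i=0$, its answer is a function of the past that does not depend on $\theta$, and we set $q_n=0$. Otherwise put $q_n=\Pi_tp_i/\|\Pi_tp_i\|$. Given the past, the answer is equivalent to $\langle q_n,Z_t\rangle\sim N(\langle q_n,\theta\rangle,1)$. This variable is independent of the remaining orthogonal components, so the claim is preserved.

Set $q_n=0$ after the procedure stops. The chain rule for relative entropy gives the lemma with $N_c(\theta)=\mathbb E_\theta\sum_{n\le B}\langle q_n,e_c\rangle^2$. ∎

Suppose an event $A$ has $\mathbb P(A)\ge1-\alpha$ and $\mathbb P'(A)=\beta\le\alpha$. Data processing and $\alpha\le1/10$ give
$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge(1-\alpha)\log(1/\beta)-\log2\ge\tfrac12\log(1/\beta).\tag{6}$$
When $\mathbb P=\mathbb P_\theta$ and $\mathbb P'=\mathbb P_{\theta\pm\Delta e_c/\sqrt{\lambda_c}}$ for some $\lambda_c>0$, this becomes
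$$\Delta^2N_c(\theta)\ge\lambda_c\log(1/\beta).\tag{7}$$

**A Gaussian model for the tree.** Fix $V\subseteq\mathcal M$ with $|V|\ge2$ and a root $i_0\in V$. For $h\ge0$ put $r_h=2^h\Delta^2$. For each level $h$ and each component of $G_{r_h}(V)$ that avoids $i_0$, introduce a coordinate $c$. Denote its level by $h(c)$ and its component by $V_c$. Define
$$\lambda_c=r_{h(c)}/4,\qquad\Lambda=\sum_c\lambda_c,\qquad p_i=\sum_{c:\,i\in V_c}\sqrt{\lambda_c}\,e_c\quad(i\in V).$$

At a level with $r_h>v_{ii'}$, the vectors $p_i$ and $p_{i'}$ agree. At any other level they differ in at most two coordinates. Hence
$$\|p_i-p_{i'}\|^2\le\sum_{h:\,r_h\le v_{ii'}}r_h/2\le v_{ii'}.\tag{8}$$

By (1), level $h$ has $d_h=\#\{j:w_j(V)\ge r_h\}$ coordinates. Since $w_j(V)\ge\Delta^2$, some $r_h$ lies in $(w_j(V)/2,\,w_j(V)]$. So for every nonnegative nondecreasing function $\psi$ on the positive integers,
$$\sum_c\lambda_c\,\psi(d_{h(c)})\ge\sum_h\frac{r_h}4\sum_{j\le d_h}\psi(j)\ge\frac18\sum_jw_j(V)\,\psi(j).\tag{9}$$

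**Proof of (a).** Take $V=\mathcal M$ and $m_i=0$. For a binary vector $\xi=(\xi_c)$, set $\theta_c=-\Delta\xi_c/\sqrt{\lambda_c}$ and write $\mathbb P_\xi$ for the resulting transcript law. Then $\mu_i=-\Delta\sum_{c:\,i\in V_c}\xi_c$ and $\mu_{i_0}=0$. By (8), the law (5) belongs to $\mathcal P(v,\Delta)$. Its source set is $S(\xi)=\bigcup_{c:\,\xi_c=1}V_c$.

Let the procedure succeed within $B$ calls at all these laws. Let $A_\xi$ be the event that it returns $S(\xi)$ within $B$ calls.

Choose a marker $i_c\in V_c$ for each $c$. Call $c$ *free at $\xi$* if $i_c\notin S(\xi)$. This forces $\xi_c=0$. For such $c$ put $\beta(\xi,c)=\mathbb P_{\xi+e_c}(A_\xi)$.

Fix $\xi'$, and consider the coordinates $c$ with $\xi'_c=1$ that are free at $\xi'-e_c$. The set $S(\xi'-e_c)$ omits $i_c$. In contrast, $S(\xi')$ contains $i_c$, and so does $S(\xi'-e_{c'})$ for every other such coordinate $c'$. All these sets are therefore distinct, and the corresponding events are disjoint. Since $\mathbb P_{\xi'}(A_{\xi'})\ge1-\alpha$, summing over these coordinates gives
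$$\sum_c\beta(\xi'-e_c,c)\le\alpha.\tag{10}$$
In particular each $\beta(\xi,c)\le\alpha$. By (7) and Lemma B.1, for every $\xi$,
$$\Delta^2B\ge\sum_{c\text{ free at }\xi}\lambda_c\log\frac1{\beta(\xi,c)}.\tag{11}$$
Every coordinate is free at $\xi=0$, so
$$\Delta^2B\ge\Lambda\log(1/\alpha)\ge3\Lambda\log2.\tag{12}$$

Now draw the $\xi_c$ independently with means $\pi_c=\frac18\sqrt{\lambda_c/\Lambda}$, and call this prior $\nu$. A candidate lies in at most one $V_c$ per level. The probabilities $\pi_c$ of the coordinates containing it thus sum to at most $\frac18\sum_{n\ge0}2^{-n/2}<\frac12$. Consequently $\varphi_c:=\nu(c\text{ is free})\ge\frac12$.

For free $c$ we have $\nu(\xi+e_c)\ge\pi_c\,\nu(\xi)$. Averaging (10) over $\xi'\sim\nu$ therefore gives
$$\mathbb E_\nu\sum_{c\text{ free at }\xi}\pi_c\,\beta(\xi,c)\le\alpha.\tag{13}$$

Put $x_c=2\alpha\lambda_c/(\Lambda\pi_c)=16\alpha\sqrt{\lambda_c/\Lambda}$. Insert the inequality $\log(1/\beta)\ge\log(1/x_c)+1-\beta/x_c$ into (11) and average over $\nu$. By (13),
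$$\Delta^2B\ge\sum_c\varphi_c\lambda_c\Big(\log\frac1{x_c}+1\Big)-\frac\Lambda2\ge\frac14\sum_c\lambda_c\log\frac\Lambda{\lambda_c}-\Lambda\log2.$$
The last step uses $\frac12\le\varphi_c\le1$ and $16\alpha\le2$. Combining this with (12),
$$\sum_c\lambda_c\log\frac\Lambda{\alpha\lambda_c}\le\Big(\frac{16}3+1\Big)\Delta^2B\le7\Delta^2B.$$
Finally, $\Lambda/\lambda_c\ge d_{h(c)}$. By (9) with $\psi(j)=\log(j/\alpha)$, the left side is at least $H_\alpha(v)/8$. This proves (a).

**Proof of (b).** Put $\mathcal U=\mathcal M\setminus S$. Let $V\supseteq\mathcal U$ attain $W^*$, which is positive, and take the root in $\mathcal U$. Write $v_{ii'}=\|y_i-y_{i'}\|^2$. By (8), the map $y_i\mapsto p_i$ is 1-Lipschitz on $\{y_i:i\in V\}$.

Kirszbraun's (1934) theorem states that a 1-Lipschitz map from a subset of a Euclidean space into another Euclidean space has a 1-Lipschitz extension to the whole space. It supplies vectors $p_i$ for $i\notin V$ such that $\|p_i-p_{i'}\|^2\le v_{ii'}$ on all of $\mathcal M$.

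Set $m_i=0$ on $\mathcal U$ and $m_i=-\Delta$ on $V\setminus\mathcal U$. Let $P$ be the law (5) with $\theta=0$. For each $c$ define an alternative as follows.

- If $V_c$ meets $\mathcal U$, take $\theta=-\Delta e_c/\sqrt{\lambda_c}$. The members of $V_c\cap\mathcal U$ become sources.
- Otherwise take $\theta=\Delta e_c/\sqrt{\lambda_c}$. The members of $V_c$ acquire mean zero and become unrelated.

In both cases the root has mean zero, and all means on $V$ lie in $\{0,-\Delta,-2\Delta\}$. Choose the offsets outside $V$ so negative that those means are at most $-\Delta$ under $P$ and under each of the finitely many alternatives.

All these laws belong to $\mathcal P(v,\Delta)$. The law $P$ has source set $S$, and no alternative does. The event of returning $S$ within $B$ calls thus has probability at least $1-\alpha$ under $P$ and at most $\alpha$ under each alternative. Summing (7) gives $\Delta^2B\ge\Lambda\log(1/\alpha)$. By (9) with $\psi=1$, we have $\Lambda\ge W^*/8$.

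**Proof of (c).** Use (5) with $d=M$, $m_i=0$, $\lambda_i=\bar v/2$ and $p_i=\sqrt{\lambda_i}\,e_i$. Take $V_i=\{i\}$ and define $\mathbb P_\xi$ as in (a). The argument there gives (10) for vectors $\xi'$ with $K_0$ ones, and (11) for vectors $\xi$ with $K_0-1$ ones.

Each such $\xi'$ arises from exactly $K_0$ pairs $(\xi,c)$ with $c$ free. So the average of $\beta(\xi,c)$ over these pairs is at most $\alpha/K_0$. Averaging (11) and applying Jensen's inequality gives
$$\Delta^2B\ge(M-K_0+1)\,\frac{\bar v}2\log\frac{K_0}\alpha\ge\frac{M\bar v}4\log\frac{K_0}\alpha.$$

**Proof of (d).** Use the laws from (a). Fix $j$ and a level $h$ with $w_j/2<r_h\le w_j$. At this level there are at least $j$ disjoint nonempty sets $V_c$. The law with $\xi=0$ has no source, so one of these sets satisfies $\mathbb P_0(\hat{\mathcal M}=V_c)\le\alpha/j$. The same event has probability at least $1-\alpha$ under $\xi=e_c$.

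The matrix is a function of $Z_1,\dots,Z_N$, so $\mathrm{KL}(\mathbb P_{e_c}\|\mathbb P_0)\le N\Delta^2/(2\lambda_c)$. By (6),
$$N\Delta^2\ge\lambda_c\log(j/\alpha)\ge w_j\log(j/\alpha)/8.$$
For a constant profile each $V_c$ is a singleton, so only laws with at most one source are used. ∎

### B.5 Proof of Proposition 4.1

Fix a pair whose difference has variance $\sigma^2$ and fourth central moment $m_4$. For two independent copies $D_1,D_2$ of the difference, $Y=(D_1-D_2)^2/2$ has mean $\sigma^2$ and variance $(m_4+\sigma^4)/2\le m_4$. By Chebyshev's inequality, an average of $\lceil48\kappa\rceil$ independent copies of $Y$ lies within $(\sigma^2+\eta)/2$ of $\sigma^2$ with probability at least $11/12$.

Let $\tilde\sigma^2$ be a median of $\lceil4\log(M/\alpha)\rceil$ independent averages of this kind. By (2), it lies in the same interval except with probability at most $\alpha^2/M^2$. In that case $\hat v=2(\tilde\sigma^2+\eta)$ lies between $\sigma^2+\eta$ and $3(\sigma^2+\eta)$. It is always at least $\Delta^2$.

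The same $O(\kappa\log(M/\alpha))$ full rows serve all pairs, and a union bound completes the proof. ∎
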